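# A CHARACTERIZATION OF GENERALIZED HESSIANS AT NONDOMINATED SOLUTIONS OF MULTIOBJECTIVE PROGRAMMING WITH $C^{1,1}$ DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which sets occur as the generalized Hessian of a $C^{1,1}$ multiobjective program at a local nondominated solution with prescribed first-order data. The ordering cone and the constraint cone are convex with nonempty interiors, and the latter is locally conical at the solution (for instance, polyhedral). The answer is a multiplier rule that couples several critical directions. It is the strongest necessary condition expressible through the first-order data and the generalized Hessian. If the normalized multiplier is unique, a Dirichlet eigenvalue of the critical cone decides which trace inequalities for the Hessian of the Lagrangian are necessary.

We also prove that in general no algorithmic test is equivalent to this rule. For one criterion on an orthant of a fixed large dimension, it is undecidable whether a rational polytope is the generalized Hessian of a function having zero gradient and a local minimum at the vertex. This problem becomes solvable when a positive tolerance is allowed.

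*Keywords:* multiobjective programming, $C^{1,1}$ data, generalized Hessian, second-order optimality conditions, nondominated solutions, undecidability

*MSC 2020:* 90C29, 90C46, 49J52, 03D35

## 1. Introduction

Many optimization problems have data with Lipschitz gradients but without second derivatives. For such data the Hessian is replaced by a compact convex set of matrices, the generalized Hessian of Hiriart-Urruty, Strodiot and Nguyen [10]. For $C^2$ data and inequality constraints, the classical second-order necessary condition extracts all that the Hessians can say against optimality. One would like a condition of the same strength for $C^{1,1}$ data.

The known conditions for constrained problems examine one critical direction at a time. This is so for those based on the generalized Hessian ([9], [10]) and for the recent ones based on the limiting second-order subdifferential ([1], [11]). Liu, Neittaanmäki and Křížek [15] obtained necessary conditions and sufficient conditions for nondominated solutions from the cluster points of second-order difference quotients; see also [8]. They point out that these cluster points can form a smaller set than the one supplied by the generalized Hessian. Their conditions thus use further information about the function.

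For one criterion without constraints, the generalized Hessian at a minimizer contains a positive semidefinite matrix, as follows from Jensen's lemma [12]. However, it need not contain the Hessian of any $C^2$ function touching from below [2]. To our knowledge, what the generalized Hessian alone says about a constrained problem has not been determined.

We answer this question under assumption (A) below, without a constraint qualification.

- Theorem 3.1 gives a multiplier rule satisfied by exactly those compact convex sets that are generalized Hessians at local nondominated solutions.
- For a unique normalized multiplier, Theorem 3.3 finds all valid trace inequalities for the Hessian of the Lagrangian.
- Theorem 4.1 shows that the rule is undecidable already for bound constraints in a fixed large dimension. Consequently, in that setting every necessary condition built from finitely many generalized Hessian matrices, directions, multipliers and polynomial inequalities loses information. The $C^2$ version of this problem, for one criterion, is the copositivity test, which is decidable although co-NP-complete [17].
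- Theorem 4.3 shows that, for one criterion on an orthant, the rule can be tested within any positive tolerance.

Several ideas come from elsewhere. The first half of Lemma 2.2 adapts the argument of [15]. Bartl and Fabian [3] realized every compact convex set of matrices as a Clarke Jacobian. Duality between Hessian bounds and matrix-valued measures is familiar from plate theory; see [4]. The coding of Turing machines by affine maps is due to Moore [16]; see also [13].

We write $E_n$ for the Euclidean space, $E_n^+$ for its nonnegative orthant and $\mathbb S_n$ for the symmetric $n\times n$ matrices. The interior of a cone $Q$ is $Q^0$ and its polar is $Q^*=\{\lambda\mid\lambda^Ty\le0\ \forall y\in Q\}$. A function $U$ is called *homogeneous* if $U(tx)=t^2U(x)$ for $t>0$. The Hessian of a map $L$ with values in $E_k$ is an element of $\mathbb S_n^k$, a space with scalar product $\langle M,N\rangle=\sum_i\operatorname{tr}(M_iN_i)$. For $L\in C^{1,1}$, the generalized Hessian $\partial^2L(x)$ is the convex hull of all limits of $\nabla^2L(x_j)$, where $x_j\to x$ and $\nabla L$ is differentiable at $x_j$. It is nonempty and compact.

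## 2. Auxiliary lemmas

Let $f$ and $g$ be $C^{1,1}$ maps from a neighbourhood of $0\in E_n$ into $E_m$ and $E_l$, with $g(0)\in K$. We study the problem

$$\min f(x)\quad\text{subject to}\quad g(x)\in K. \tag{2.1}$$

The origin is a *local nondominated solution* associated with a cone $W\subset E_m$ if no feasible $x$ near $0$ satisfies $f(0)-f(x)\in W\setminus\{0\}$. We assume throughout:

**(A)** $W\ne E_m$ is a convex cone, $K$ is a closed convex cone, and both have nonempty interiors. Near $g(0)$, the set $K$ coincides with $g(0)+T$ for a closed convex cone $T$.

The last requirement holds if $K$ is polyhedral or if $g(0)=0$.

Put $k=m+l$, $L=(f,g)$ and $J=\nabla L(0)$. We call $W$, $K$, $g(0)$ and $J$ the *first-order data* and keep them fixed. Let $Q=(-\operatorname{cl}W)\times T$ and fix $e\in-Q^0$. The critical cone and the set of normalized multipliers are

$$D=\{d\in E_n\mid Jd\in Q\},\qquad \Lambda=\{\lambda\in Q^*\mid \lambda^Te=1,\ \lambda^TJ=0\}.$$

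The set $\Lambda$ is compact. We suppose that it is nonempty, which is the first-order necessary condition.

Below, $\mathcal H$ always denotes a nonempty compact convex set. We call $\mathcal H\subset\mathbb S_n^k$ *admissible* if $\mathcal H=\partial^2L(0)$ for some problem (2.1) that has the given first-order data and a local nondominated solution at $0$. Define

$$\mathcal U(\mathcal H)=\{U\in C^{1,1}(E_n,E_k)\mid U(0)=0,\ \nabla U(0)=0,\ \nabla^2U\in\mathcal H\text{ a.e.}\}.$$

A map $U\in\mathcal U(\mathcal H)$ is a *model* of $\mathcal H$ if

$$\max_{\lambda\in\Lambda}\lambda^TU(d)\ge0\qquad\forall d\in D. \tag{2.2}$$

**Lemma 2.1.** *Let $U_j$ be $C^{1,1}$ maps on balls exhausting $E_n$, with $U_j(0)=0$ and $\nabla U_j(0)=0$. If $\operatorname{dist}(\nabla^2U_j,\mathcal H)\to0$ in $L^\infty_{\rm loc}$, then a subsequence converges in $C^1_{\rm loc}$ to an element of $\mathcal U(\mathcal H)$.*

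Proof. Apply the Arzelà–Ascoli theorem to the gradients. The Hessians converge weakly\* on each ball, so their limit satisfies a.e. every linear inequality valid on $\mathcal H$. Countably many such inequalities define $\mathcal H$. $\square$

Thus the convex set $\mathcal U(\mathcal H)$ is compact in $C^1_{\rm loc}$. Moreover, if the Hessian of a $C^{1,1}$ map belongs to $\mathcal H$ a.e. in an open set, then it does so wherever it exists in that set. To see this, apply the lemma to the second-order rescalings at the point in question.

**Lemma 2.2.** *The set $\mathcal H$ is admissible if and only if it has a model.*

Proof. 1) Let $0$ be a local nondominated solution and $\mathcal H=\partial^2L(0)$. By Lemma 2.1, for some $t_j\to0^+$ the maps $t_j^{-2}(L(t_jx)-L(0)-t_jJx)$ converge to some $U\in\mathcal U(\mathcal H)$.

Suppose that (2.2) fails at $d\in D$. Then $U(d)+Jz\in Q^0$ for some $z$. Indeed, otherwise separation of $U(d)+JE_n$ from $Q^0$ would give $\lambda\in\Lambda$ with $\lambda^TU(d)\ge0$. For large $j$ we obtain

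$$L(t_jd+t_j^2z)-L(0)=t_jJd+t_j^2\big(U(d)+Jz+o(1)\big)\in Q^0.$$

By (A), the points $t_jd+t_j^2z$ are feasible and dominate $0$, a contradiction.

2) Conversely, let $U$ be a model. We first change it by $o(\|x\|^2)$ so that its generalized Hessian at $0$ becomes all of $\mathcal H$.

Choose $M_j\in\mathcal H$, $j\ge1$, so that every element of $\mathcal H$ is a cluster point of this sequence. Choose $x_j$ with $\|x_j\|=4^{-j}$ and put $r_j=4^{-j}/(j+1)$. The balls with centres $x_j$ and radii $r_j$ are disjoint. Let $\Pi_j$ be the quadratic polynomial with Hessian $M_j$ whose value and gradient at $x_j$ are those of $U$. Take a smooth $\zeta:E_1\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, and set

$$\eta_j(x)=\zeta\Big(\frac1j\log\frac{r_j}{\|x-x_j\|}\Big),\qquad V=U+\sum_j\eta_j(\Pi_j-U).$$

With $\rho=\|x-x_j\|$ and $C$ independent of $j$, we have

$$\|\Pi_j-U\|\le C\rho^2,\qquad\|\nabla(\Pi_j-U)\|\le C\rho,\qquad\rho\|\nabla\eta_j\|+\rho^2\|\nabla^2\eta_j\|\le C/j.$$

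Hence $V\in C^{1,1}$, $V-U=o(\|x\|^2)$, and a.e. in the $j$th ball

$$\nabla^2V=(1-\eta_j)\nabla^2U+\eta_jM_j+O(1/j).$$

Also $\nabla^2V=M_j$ near $x_j$. It follows that $\partial^2V(0)=\mathcal H$.

3) Put $\theta(y)=\max\{\lambda^Ty\mid\lambda\in Q^*,\ \lambda^Te=1\}$. Then $Q=\{\theta\le0\}$ and $\theta(y+te)=\theta(y)+t$. We claim that

$$\theta(Jx+V(x))\ge-o(\|x\|^2). \tag{2.3}$$

Otherwise there are $c>0$, $t_j\to0^+$ and unit vectors $d_j\to d$ with $\theta(t_jJd_j+V(t_jd_j))\le-ct_j^2$. Dividing by $t_j$ shows that $d\in D$. Moreover, $\lambda^TV(t_jd_j)\le-ct_j^2$ for every $\lambda\in\Lambda$. Since $V(t_jd_j)-U(t_jd)=o(t_j^2)$, this contradicts (2.2).

By (2.3), there is a continuous strictly increasing function $\varepsilon$ with $\varepsilon(0)=0$ such that $\theta(Jx+V(x))\ge-\varepsilon(\|x\|)\|x\|^2$ near $0$. Define

$$\omega(r)=16\int_0^r(r-s)\varepsilon(2s)\,ds\ \ge\ 2\varepsilon(r)r^2.$$

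The function $\omega(\|x\|)$ is $C^2$, with zero gradient and zero Hessian at $0$. Therefore

$$L(x)=(0,g(0))+Jx+V(x)+\omega(\|x\|)e$$

has the prescribed first-order data and $\partial^2L(0)=\mathcal H$. For small $x\ne0$ we have $\theta(L(x)-L(0))>0$, so $L(x)-L(0)\notin Q$. Thus $0$ is a local nondominated solution. $\square$

Our main example is the Pareto problem

$$\min\,(f_1(x),\dots,f_m(x))\quad\text{subject to}\quad x\in E_n^+,\qquad\text{where }\nabla f(0)=0. \tag{2.4}$$

Here $W=E_m^+$, $D=E_n^+$, and $\Lambda$ is identified with the unit simplex in $E_m$. For (2.4) we keep the constraint $g(x)=x$ fixed and omit its zero Hessian, so that $\mathcal H\subset\mathbb S_n^m$. Condition (2.2) becomes $\max_iU_i\ge0$ on $E_n^+$. Lemma 2.2 remains valid with this convention: in step 3 we have $\max_iV_i\ge-o(\|x\|^2)$ on $E_n^+$, and we take $f_i=V_i+\omega(\|\cdot\|)$.

**Lemma 2.3.** *If $\Lambda$ is a single point, every admissible set has a homogeneous model.*

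Proof. The models now form a compact convex set, invariant under $U\mapsto t^{-2}U(t\,\cdot)$. So if $U$ is a model, then so is

$$U^{(j)}(x)=\frac1{\log j}\int_1^jt^{-3}U(tx)\,dt,\qquad j\ge2.$$

Since $\|U(x)\|\le C\|x\|^2$, we have $\|t^{-2}U^{(j)}(tx)-U^{(j)}(x)\|\le2C\|x\|^2|\log t|/\log j$. Every cluster point of this sequence is therefore homogeneous. $\square$

Given $d_1,\dots,d_N\in E_n$ and $a_1,\dots,a_N\in E_k$, consider the functional

$$\ell(\varphi)=\sum_{i=1}^Na_i^T\big(\varphi(d_i)-\varphi(0)-\nabla\varphi(0)d_i\big).$$

A *Taylor kernel* for $(d_i,a_i)_{i=1}^N$ is a compactly supported finite $\mathbb S_n^k$-valued Borel measure $\sigma$ such that

$$\ell(\varphi)=\int\langle\nabla^2\varphi,d\sigma\rangle\qquad\forall\varphi\in C^\infty(E_n,E_k).$$

Taylor's formula provides a kernel on the segments $[0,d_i]$, but for $n\ge2$ there are many others. We put

$$\mathcal H[\sigma]=\int\max_{M\in\mathcal H}\Big\langle M,\frac{d\sigma}{d|\sigma|}\Big\rangle\,d|\sigma|.$$

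**Lemma 2.4.** *There exists $U\in\mathcal U(\mathcal H)$ with $\ell(U)\ge0$ if and only if $\mathcal H[\sigma]\ge0$ for every Taylor kernel $\sigma$.*

Proof. The mollifications of $U\in\mathcal U(\mathcal H)$ have all their Hessians in $\mathcal H$ and converge to $U$ in $C^1_{\rm loc}$. Hence $\ell(U)\le\mathcal H[\sigma]$, which gives one implication.

Now let $\ell<0$ on $\mathcal U(\mathcal H)$. By Lemma 2.1, there are a closed ball $\mathscr B$ and $\delta>0$ such that $\ell(\varphi)\le-\delta$ for every smooth $\varphi$ with $\operatorname{dist}(\nabla^2\varphi,\mathcal H)<\delta$ on $\mathscr B$. In $C(\mathscr B,\mathbb S_n^k)\times E_1$, the open convex set

$$\mathcal O=\{(G,t)\mid\operatorname{dist}(G,\mathcal H)<\delta\text{ on }\mathscr B,\ t>-\delta\}$$

is then disjoint from the subspace of all pairs $(\nabla^2\varphi,\ell(\varphi))$. By the Hahn–Banach and Riesz theorems, some functional $\int\langle G,d\sigma\rangle-bt$ vanishes on this subspace and is negative on $\mathcal O$.

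Letting $t\to\infty$ gives $b\ge0$. A constant $G\in\mathcal H$ is a Hessian, so $b\ne0$, and we may take $b=1$. Then $\sigma$ is a Taylor kernel, and $\int\langle G,d\sigma\rangle\le-\delta$ for all continuous $G:\mathscr B\to\mathcal H$. Since $\mathcal H$ is convex, such maps approximate every Borel map into $\mathcal H$ in $L^1(|\sigma|)$. Hence $\mathcal H[\sigma]\le-\delta$. $\square$

Minimality provides only lower bounds for a function. The last lemma converts a lower bound at one point into an upper bound at another, while leaving the values otherwise free. Write the points of $E_5$ as $(s,t,p,y)$ with $p\in E_2$. Let $\Delta'$ be the Laplacian in $(s,t,p)$, and put $X^\pm(p)=(0,1,p,\pm1)$. For homogeneous $G\in C^{1,1}(E_5)$ consider the conditions

$$\Delta'G\le0,\qquad\partial_y^2G\le0\qquad\text{a.e.}, \tag{2.5}$$

$$G(s,t,p,0)\ge0\qquad\text{for }s,t\ge0,\ p\in E_2. \tag{2.6}$$

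We denote the Laplace–Beltrami operator of a unit sphere $\Sigma$ by $\Delta_\Sigma$.

**Lemma 2.5.** (i) *Conditions* (2.5) *and* (2.6) *imply $G(X^+(p))+G(X^-(p))\le0$ for all $p\in E_2$.*

(ii) *For any $v\in C^3(E_2)$ and any compact $Z\subset E_2$, there is a homogeneous $G\in C^{1,1}(E_5)$ satisfying* (2.5), (2.6) *and $G(X^\pm(p))=\pm v(p)$ for $p\in Z$.*

Proof. (i) Let $\gamma$ be the restriction of $G$ to $\{y=0\}=E_4$. Mollification shows that $\gamma$ is superharmonic, so $\Delta_\Sigma\gamma+8\gamma\le0$ a.e. on the unit sphere. The function $st$ satisfies $\Delta_\Sigma(st)=-8st$ and vanishes on the boundary of $\Omega=\Sigma\cap\{s,t>0\}$. Its inner normal derivative there is $s+t$. Green's formula gives

$$0\ge\int_\Omega st\,(\Delta_\Sigma\gamma+8\gamma)=\int_{\partial\Omega}(s+t)\gamma.$$

By (2.6) and homogeneity, $G(0,1,p,0)=0$ for all $p$. Concavity in $y$ yields the assertion.

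(ii) Multiplying by a cutoff, we may assume that $v$ has compact support. The function $w(t,p)=tv(p/t)$, with $w(0,p)=0$, is odd and of class $C^3$ on the unit sphere of $E_3$. On the hemisphere $\{s>0\}$ of the unit sphere of $E_4$, consider the problem

$$\Delta_\Sigma H+3H=0,\qquad H=w\ \text{ on }\{s=0\}.$$

The solutions with zero boundary values are the multiples of the first eigenfunction $s$, whose normal derivative is constant. Since $w$ has mean zero, the Fredholm alternative and Schauder theory [7, Chapter 6] give a solution that is $C^2$ up to the boundary. Extend it to a $C^2$ function on the sphere, and then to $E_4$ by positive homogeneity of degree one. The extension $H$ is harmonic for $s>0$, and $H(0,1,p)=v(p)$.

Multiply $yH(s,t,p)$ by a smooth cutoff on $E_5\setminus\{0\}$ that is constant on rays, equals $1$ where $|y|\le2\|(s,t,p)\|$, and vanishes near the $y$-axis. The product $G_0$ is homogeneous and has bounded second derivatives. On $\{|y|\le t\}$ we have $G_0=yH$ and $\partial_y^2G_0=0$. On $\Gamma=\{s\ge0,\ |y|\le t\}$ we also have $\Delta'G_0=0$. The convex function

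$$\Phi=((-s)^+)^2+((y-t)^+)^2+((-y-t)^+)^2$$

vanishes on $\Gamma$. It satisfies $\Delta'\Phi\ge2$ a.e. outside $\Gamma$, and $\partial_y^2\Phi\ge2$ a.e. on $\{|y|>t\}$. Hence $G=G_0-C\Phi$ satisfies (2.5) for large $C$. The remaining properties follow from $G=yH$ on $\Gamma$. $\square$

## 3. Second-order conditions for nondominated solutions

We first characterize the admissible sets.

**Theorem 3.1.** *Let* (A) *hold and let $\Lambda\neq\emptyset$. For a nonempty compact convex set $\mathcal H\subset\mathbb S_n^k$, the following statements are equivalent.*

(i) *$\mathcal H=\partial^2L(0)$ for some $C^{1,1}$ problem* (2.1) *with the given first-order data and a local nondominated solution at $0$.*

(ii) *For every $N$ and all $d_1,\dots,d_N\in D$, there exist $\lambda_1,\dots,\lambda_N\in\Lambda$ such that*

$$\mathcal H[\sigma]\ge0 \tag{3.1}$$

*whenever $c_1,\dots,c_N\ge0$ and $\sigma$ is a Taylor kernel for $(d_i,c_i\lambda_i)_{i=1}^N$.*

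Proof. If (i) holds, Lemma 2.2 provides a model $U$. Choose $\lambda_i\in\Lambda$ with $\lambda_i^TU(d_i)\ge0$. Then (3.1) follows from Lemma 2.4.

Assume (ii), and fix $d_1,\dots,d_N$ with their multipliers. The set

$$Y=\{(\lambda_i^TU(d_i))_{i=1}^N\mid U\in\mathcal U(\mathcal H)\}$$

is compact and convex. If it did not meet $E_N^+$, there would be $c\in E_N^+$ with $c^Ty<0$ for all $y\in Y$. Lemma 2.4 would then give a kernel violating (3.1). Consequently, the closed sets

$$\{U\in\mathcal U(\mathcal H)\mid\max_{\lambda\in\Lambda}\lambda^TU(d)\ge0\},\qquad d\in D,$$

have the finite intersection property. By compactness they have a common element, which is a model. Lemma 2.2 gives (i). $\square$

Thus (ii) implies every necessary condition that depends only on the first-order data and on $\partial^2L(0)$.

For $M\in\mathbb S_n^k$ and $\lambda\in E_k$, let $M_\lambda\in\mathbb S_n$ be the combination of the components of $M$ with coefficients $\lambda$. Taking $N=1$ and the kernel on $[0,d]$, we recover the known type of condition:

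$$\forall d\in D\quad\exists\lambda\in\Lambda\quad\exists M\in\mathcal H:\quad d^TM_\lambda d\ge0. \tag{3.2}$$

If $\mathcal H$ is a single point, (3.2) is equivalent to admissibility by Lemma 2.2. In general it is weaker.

**Example 3.2.** Consider (2.4) with $m=1$, and put $h(d)=\max_{A\in\mathcal H}d^TAd$. Suppose that $d\pm z\in E_n^+$. Expand $\frac12(\varphi(d+z)+\varphi(d-z))$ about $d$, and then $\varphi(d)$ about $0$. This gives a kernel on $[d-z,d+z]\cup[0,d]$, and (3.1) yields

$$h(d)+h(z)\ge0.$$

Here $z$ need not be a critical direction. Let $\mathcal H$ be the segment joining

$$\begin{bmatrix}0&1\\1&-2\end{bmatrix}\quad\text{and}\quad\begin{bmatrix}-2&1\\1&0\end{bmatrix}.$$

Then $h\ge0$ on $E_2^+$, so (3.2) holds. But $h(1,1)+h(1,-1)=-4$, so $\mathcal H$ is not admissible.

Next we determine the necessary conditions given by one trace inequality. Let $P\ne0$ be positive semidefinite of rank $r$, and write $P=RR^T$ with an $n\times r$ matrix $R$. Put $D_P=\{\xi\in E_r\mid R\xi\in D\}$, and let $\Omega$ be the intersection of $D_P^0$ with the unit sphere $\Sigma$ of $E_r$. Define

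$$\mu(D,P)=\inf\Big\{\int_\Omega\|\nabla_\Sigma\varphi\|^2\ \Big|\ \varphi\in C_c^\infty(\Omega),\ \int_\Omega\varphi^2=1\Big\}.$$

This first Dirichlet eigenvalue does not depend on the choice of $R$. It is $+\infty$ if $\Omega=\emptyset$, and $0$ if $r=1$ and $\Omega\ne\emptyset$.

**Theorem 3.3.** *Let* (A) *hold, let $\Lambda=\{\lambda\}$, and let $0\ne P\in\mathbb S_n$. The condition*

$$\exists M\in\partial^2L(0):\quad\operatorname{tr}(PM_\lambda)\ge0 \tag{3.3}$$

*holds for every $C^{1,1}$ problem with the given first-order data and a local nondominated solution at $0$ if and only if $P$ is positive semidefinite and*

$$\mu(D,P)\le2\operatorname{rank}P.$$

Proof. If $P$ is not positive semidefinite, choose a positive definite $A$ with $\operatorname{tr}(PA)<0$. Then $\frac12(x^TAx)e$ is a model of a one-point set violating (3.3). So let $P=RR^T$ as above.

1) Suppose that $\operatorname{tr}(PM_\lambda)\le-c<0$ on an admissible set. Take a homogeneous model $U$ by Lemma 2.3, and put $w(\xi)=\lambda^TU(R\xi)$. Then $w\ge0$ on $D_P$, and mollification of $U$ shows that $\Delta w\le-c$ a.e.

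If $r=1$, then $w<0$ away from $0$, so $\Omega=\emptyset$. If $r\ge2$, put $\psi=w|_\Sigma+c/(4r)$. This function is bounded and positive on $\Omega$, and there

$$-\Delta_\Sigma\psi\ge2r\psi+c/2\ge(2r+\delta)\psi$$

for some $\delta>0$. We use Barta's classical argument: multiply by $\varphi^2/\psi$, where $\varphi\in C_c^\infty(\Omega)$, and integrate by parts. This gives

$$(2r+\delta)\int\varphi^2\le\int\nabla_\Sigma\psi\cdot\nabla_\Sigma(\varphi^2/\psi)\le\int\|\nabla_\Sigma\varphi\|^2.$$

In both cases $\mu(D,P)>2r$.

2) Conversely, let $\mu(D,P)>2r$. We construct a homogeneous $w\in C^{1,1}(E_r)$ such that

$$w>0\ \text{ on }D_P\setminus\{0\},\qquad\Delta w\le-c<0\ \text{ a.e.} \tag{3.4}$$

If $\Omega=\emptyset$, we may assume that $D_P\subset\{\xi_1=0\}$ and take $w=\|\xi\|^2-(r+1)\xi_1^2$.

Otherwise $r\ge2$, and $\Omega$ is a spherically convex, hence Lipschitz, domain in a hemisphere. The first eigenvalues $\mu_\varepsilon$ of its $\varepsilon$-neighbourhoods tend to $\mu(D,P)$ as $\varepsilon\to0$. Indeed, a subsequence of their normalized eigenfunctions converges weakly in $H^1(\Sigma)$ and strongly in $L^2(\Sigma)$. The limit vanishes outside $\operatorname{cl}\Omega$ and so belongs to $H_0^1(\Omega)$.

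Fix $\varepsilon$ with $\mu_\varepsilon>2r$. Let $w_0$ be homogeneous, smooth away from $0$, and equal on $\Sigma$ near $\operatorname{cl}\Omega$ to the corresponding positive eigenfunction. On $D_P\setminus\{0\}$ we have $w_0>0$ and $\Delta w_0=(2r-\mu_\varepsilon)w_0/\|\xi\|^2\le-c<0$. The function $\operatorname{dist}(\cdot,D_P)^2$ is convex, homogeneous and $C^{1,1}$. Its Laplacian is at least $2$ a.e. outside $D_P$, since its second derivative along normal rays is $2$. Hence $w=w_0-C\operatorname{dist}(\cdot,D_P)^2$ satisfies (3.4) for large $C$.

Finally, put $R^\dagger=(R^TR)^{-1}R^T$ and

$$u(x)=w(R^\dagger x)+C'\|x-RR^\dagger x\|^2.$$

By compactness, $u>0$ on $D\setminus\{0\}$ for large $C'$. Also $\operatorname{tr}(P\nabla^2u)\le-c$ a.e. Thus $ue$ is a model of the closed convex hull of the essential range of its Hessian. By Lemma 2.2 this set is admissible, and it violates (3.3). $\square$

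For example, the octant has first eigenfunction $x_1x_2x_3$ and eigenvalue $12>6$. So at a minimizer of (2.4) with $m=1$ and $n=3$, all generalized Hessian matrices can have negative trace. Even averaging over all critical directions is legitimate only in low dimensions.

**Corollary 3.4.** *Consider* (2.4) *with $m=1$. The existence of $A\in\partial^2f(0)$ such that $d^TAd$ has nonnegative mean over the simplex $\{d\in E_n^+\mid\sum_id_i=1\}$ is necessary for a local minimum at $0$ if and only if $n\le3$.*

Proof. The mean is a positive multiple of $\operatorname{tr}(PA)$ with $P=I+\mathbf 1\mathbf 1^T$. This is the covariance matrix of the process $(b_i-b_0)_{i=1}^n$, where $b_0,\dots,b_n$ are independent standard Brownian motions. By [6], the exit time of this process from $E_n^+$ has infinite mean exactly when $\mu(E_n^+,P)\le2n$. The exit time is the capture time of one Brownian prey by $n$ predators starting on the same side of it. Its mean is infinite for $n\le3$ by [5], finite for $n=4$ by [18], and finite for $n\ge5$ by [14]. $\square$

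## 4. Second-order conditions for Pareto optimal solutions

We now restrict attention to problem (2.4) and ask whether the condition of Theorem 3.1 can be replaced by a finite test. A *rational polytope* is the convex hull of finitely many rational points.

**Theorem 4.1.** *There exist an integer $n$ and a rational polytope $\mathcal H\subset\mathbb S_n$ with the following property. For each $m\ge1$, no algorithm can decide, given a rational matrix $A_*\in\mathbb S_n$, whether there is $f\in C^{1,1}(E_n,E_m)$ such that*

$$\nabla f(0)=0,\qquad\partial^2f(0)=\{(A,\dots,A)\mid A\in A_*+\mathcal H\},$$

*and $0$ is a local Pareto optimal solution on $E_n^+$.*

Proof. Every model of the displayed set has equal components. By Lemma 2.2 we may therefore take $m=1$. By Lemma 2.3, the question is then whether $A_*+\mathcal H$ has a homogeneous model. We reduce the halting problem to this question in three steps.

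1) Fix a Turing machine with tape symbols $0$ (blank) and $1$ whose halting problem, for tapes with finitely many ones, is undecidable [19]. Let its states be $0,\dots,\bar q$, where $0$ is the halting state. Encode the configuration with state $q$, tape $(a_j)_{j\in\mathbb Z}$ and head at position $0$ by

$$p=\Big(2q+2\sum_{j\ge0}a_j3^{-j-1},\ \ 2\sum_{j\ge1}a_{-j}3^{-j}\Big)\in Z=[0,2\bar q+1]\times[0,1].$$

Halting configurations lie in $Z_0=[0,1]^2$. The others lie in closed rational squares $Z_1,\dots,Z_{4\bar q}$ of side $1/3$, determined by $(q,a_0,a_{-1})$. All these squares are disjoint. On $Z_i$, $i\ge1$, one step of the machine changes the state, rewrites a digit and shifts the two expansions. It is therefore given by a rational affine map $F_i:Z_i\to Z$.

Choose $F\in C_c^\infty(E_2,E_2)$ equal to $F_i$ on each $Z_i$, $i\ge1$. Choose $0\le\chi\in C_c^\infty(E_2)$ equal to $1$ on $Z_0$ and to $0$ on the other squares. Composition with $F$ is a bounded operator on the space of $C^3$ functions that are bounded together with their derivatives. So for a small rational $\beta>0$, the series

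$$v=\sum_{j\ge0}\beta^{2j}\,\chi\circ F^j$$

converges in that space. We have

$$v\ge0,\qquad v\ge1\ \text{ on }Z_0,\qquad v=\beta^2v\circ F_i\ \text{ on }Z_i\quad(i\ge1). \tag{4.1}$$

Fix an integer $C_0\ge\sup\|\nabla^2v\|$. Let $p_*\in Z$ be the rational code of an initial configuration. If the machine does not halt from $p_*$, then $v(p_*)=0$. Thus $p_*$ minimizes $v$, and

$$v(p)\le C_0\|p-p_*\|^2\qquad\forall p\in E_2. \tag{4.2}$$

2) Let $G$ be given by Lemma 2.5 (ii) for $v$ and $Z$. Fix an integer $C_1$ bounding its second partial derivatives, and define the rational polytope

$$\mathcal K=\{A\in\mathbb S_5\mid|A_{ij}|\le C_1,\ \ A_{11}+\dots+A_{44}\le0,\ \ A_{55}\le0\}.$$

Consider the following system for two homogeneous functions $G_1,G_2\in\mathcal U(\mathcal K)$, where $(a,b)$ runs through $(1,2)$ and $(2,1)$:

$$G_a(s,t,p,0)\ge0\qquad(s,t\ge0,\ p\in E_2), \tag{4.3}$$

$$G_a(X^+(p))+G_b\big(\beta X^-(F_i(p))\big)\ge0\qquad(p\in Z_i,\ i\ge1), \tag{4.4}$$

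$$G_a(X^+(p))-1\ge0\qquad(p\in Z_0), \tag{4.5}$$

$$G_1(X^-(p))+C_0\|p-p_*\|^2\ge0\qquad(p\in Z). \tag{4.6}$$

If the machine does not halt from $p_*$, then $G_1=G_2=G$ is a solution by (4.1) and (4.2).

Conversely, let $G_1,G_2$ be a solution and put $v_a(p)=G_a(X^+(p))$. By (4.3) and Lemma 2.5 (i), we have $G_a(X^-(p))\le-v_a(p)$. Hence (4.4) gives

$$v_a(p)\ge\beta^2v_b(F_i(p))\qquad(p\in Z_i,\ i\ge1),$$

and (4.6) gives $v_1(p_*)\le0$. If the machine halted after $j$ steps, iteration and (4.5) would give $v_1(p_*)\ge\beta^{2j}>0$. So the system is solvable exactly when the machine does not halt.

3) It remains to express the system as one inequality on an orthant. On $E_{10}=E_5\times E_5$ put $u(X,X')=G_1(X)+G_2(X')$. By homogeneity, (4.3)–(4.6) form a finite list of conditions

$$u+r_j\ge0\quad\text{on }B_jE_{n_j}^+,\qquad j=1,\dots,\nu. \tag{4.7}$$

The columns of the rational matrix $B_j$ generate the relevant cone. The quadratic form $r_j$ is $0$ for (4.3) and (4.4), $-t^2$ for (4.5), and $C_0\|p-tp_*\|^2$ for (4.6), in the variables of the appropriate factor. Only the last form depends on $p_*$.

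Let $n=\sum_jn_j$, write $x=(x^1,\dots,x^\nu)\in E_n$, and put $Bx=\sum_jB_jx^j$. The map $B$ is onto $E_{10}$, since the cones in (4.3) and (4.5) span that space. Let $\rho_j$ be the sum of the coordinates of $x^j$. Define

$$q_*(x)=\sum_jr_j(B_jx^j)+C_2\sum_{i<j}\rho_i\rho_j,\qquad A_*=\nabla^2q_*,$$

$$\mathcal H=\{B^T\operatorname{diag}(A_1,A_2)B\mid A_1,A_2\in\mathcal K\}.$$

The integer $C_2$ will be chosen below, independently of $p_*$. Thus $n$ and $\mathcal H$ are fixed, and $A_*$ is computable from $p_*$.

Suppose that $U$ is a homogeneous model of $A_*+\mathcal H$. The Hessian of $U-q_*$ annihilates $\ker B$, and its gradient vanishes at $0$. Hence $U-q_*=u\circ B$ for a homogeneous $u\in C^{1,1}(E_{10})$. Since $B$ is onto, $\nabla^2u$ is a.e. block diagonal with blocks in $\mathcal K$. So $u(X,X')=G_1(X)+G_2(X')$ with homogeneous $G_1,G_2\in\mathcal U(\mathcal K)$. Restricting the inequality $U\ge0$ to vectors of $E_n^+$ with only one nonzero block gives (4.7). By step 2, the machine does not halt.

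Conversely, suppose that the machine does not halt, and take $G_1=G_2=G$. The function

$$U_0(x)=u(Bx)+\sum_jr_j(B_jx^j)$$

is Lipschitz on the unit ball of the norm $\|\cdot\|_1$, with a constant $C_3$ independent of $p_*\in Z$. Fix $C_2\ge\nu C_3$. Let $x\in E_n^+$ with $\|x\|_1=1$, and choose $j$ with $\rho_j\ge1/\nu$. Setting all other blocks to zero moves $x$ by $1-\rho_j$ and produces a point where $U_0\ge0$, by (4.7). Therefore

$$u(Bx)+q_*(x)\ge-C_3(1-\rho_j)+C_2\rho_j(1-\rho_j)\ge0.$$

By homogeneity, $u\circ B+q_*$ is a model of $A_*+\mathcal H$.

Thus $A_*+\mathcal H$ is admissible if and only if the machine does not halt from $p_*$. $\square$

**Corollary 4.2.** *Let $n$ be as in Theorem* 4.1. *Consider any necessary optimality condition for* (2.4) *that depends only on $\partial^2f(0)$ and is decidable on rational polytopes. Then it accepts a rational polytope which is not the generalized Hessian at any local Pareto optimal solution of* (2.4).

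*This applies to every condition formed from rational polynomial inequalities by finitely many logical operations and quantifiers over real numbers and elements of $\partial^2f(0)$.*

Proof. The condition accepts all admissible polytopes. If it accepted no others, it would decide the problem of Theorem 4.1. Conditions of the second kind are decidable on rational polytopes by Tarski's theorem [20]. $\square$

The tolerance zero is essential in Theorem 4.1. Let $\mathcal H_\varepsilon$ be the closed $\varepsilon$-neighbourhood of $\mathcal H$ in the spectral norm.

**Theorem 4.3.** *Consider* (2.4) *with $m=1$ and $n\ge2$. There is an algorithm which, given a rational polytope $\mathcal H\subset\mathbb S_n$ and a rational $\varepsilon>0$, outputs a true statement from the following two: "$\mathcal H$ is not admissible", "$\mathcal H_\varepsilon$ is admissible". If $\mathcal H$ is not admissible, the first statement is output for all sufficiently small $\varepsilon$.*

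Proof. Let $c>0$ be a rational bound for the spectral norms on $\mathcal H$. Let $\kappa_j$ be the probability density on $SO(n)$ proportional to $(n+\operatorname{tr}O)^j$. The numbers $\delta_j=\int\|O-I\|\kappa_j(O)\,dO$ are computable and tend to $0$. Find $j$ with $4c\delta_j<\varepsilon$.

By Tarski's theorem we can decide whether some polynomial $\pi$ of degree at most $j$ makes $\|x\|^2\pi(x/\|x\|)$ a model of $\mathcal H_\varepsilon$. If so, $\mathcal H_\varepsilon$ is admissible by Lemma 2.2. We show that otherwise $\mathcal H$ is not admissible.

Suppose that $\mathcal H$ has a homogeneous model $U$, and put

$$V(x)=\int U(Ox)\kappa_j(O)\,dO+c\delta_j\|x\|^2.$$

We have $|U(Ox)-U(x)|\le c\|O-I\|\,\|x\|^2$, and $\|O^TAO-A\|\le2c\|O-I\|$ for $A\in\mathcal H$. Hence $V\ge U$ and $\operatorname{dist}(\nabla^2V,\mathcal H)\le4c\delta_j$, so $V$ is a model of $\mathcal H_\varepsilon$. By the invariance of Haar measure, $V(O'x)$ is a polynomial of degree at most $j$ in the entries of $O'\in SO(n)$. The expansion of $V$ in spherical harmonics therefore stops at degree $j$, and $V$ has the required form.

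Finally, if $\mathcal H_\varepsilon$ is admissible for arbitrarily small $\varepsilon$, then Lemma 2.1 turns the corresponding models into a model of $\mathcal H$. This proves the last assertion. $\square$

**Remark 4.4.** The constraints in Theorem 4.1 can be replaced by criteria. The unconstrained Pareto problem with the first-order data of $(f,-x_1,\dots,-x_n)$, where $f$ is scalar and $\nabla f(0)=0$, has $D=E_n^+$ and $\Lambda=\{(1,0,\dots,0)\}$. By Lemma 2.2, admissibility of $(A_*+\mathcal H)\times\{0\}$ is undecidable for it as well. The dimension produced by our proof is large, and we do not know the smallest dimension for which Theorem 4.1 holds.
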